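# Conservative disturbance bounds can make exact uncertainty sets grow exponentially for every measurement record

Claude

*Autonomous unpublished manuscript*

**Abstract.** The states of a linear discrete-time system that are compatible with the measurements and with prescribed disturbance bounds form a polytope, the uncertainty set. We ask how few vertices this set can have when the actual disturbances use at most a fraction $\theta<1$ of their bounds. For each $\theta$ we construct a stable, minimal, scalar plant, of order $O((1-\theta)^{-2})$, for which the number of vertices grows exponentially with time along *every* record generated by such disturbances. Conversely, every single-output plant has, at each time $k$, such a record with at most $\theta^{-k}$ times a polynomial in $k$ vertices. The base $1/\theta$ is best possible when vector process noise and stable unobservable modes are allowed.

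## 1. Introduction

Set membership estimation, which goes back to Schweppe [11] and Witsenhausen [15], keeps track of all states that the data have not ruled out. For a linear plant with interval bounds on the disturbances, these states form a polytope $S_k$ at time $k$. Hill, Luo and Schwerdtfeger [5] showed that a boundary point of $S_{k-1}$, together with a supporting direction, can be carried to the boundary of $S_k$ at very small cost. They asked how to turn this into an effective update of the whole set. Their sequel [6] updates vertices and facets. It reports no long-term growth in a fifth-order simulation with random measurements, and leaves open whether complexity levels off at higher orders.

Any such scheme is limited by the size of its output. The set $S_k$ is a projection of a polytope given by $O(k)$ inequalities, and such projections can have exponentially many vertices. This was shown by Murty [10] and Goldfarb [3], and explained through deformed products by Amenta and Ziegler [1]. Gärtner, Helbling, Ota and Takahashi [2] obtained the same effect from the Klee–Minty cube [9], whose inequalities form a first-order recursion.

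In those examples the right-hand sides are chosen with care. In estimation they are supplied by the measurements, so one might hope that large uncertainty sets need unlucky data. Perturbation results for linear programming encourage this hope. Kelner and Spielman [8] proved that a well-rounded polytope with randomly perturbed right-hand sides has a small expected shadow on a random plane. The lower bounds of Huiberts, Lee and Zhang [7], which tolerate small perturbations of the constraints, are polynomial in the reciprocal of the perturbation size.

We show that the hope fails as soon as the disturbance bounds are conservative. Suppose the actual disturbances never exceed $\theta$ times the bounds given to the estimator, where $\theta<1$ may be as close to one as desired. Then there is a fixed scalar plant, depending only on $\theta$, for which all records give exponentially many vertices and facets. Hence no probability distribution on these disturbances avoids the growth. We know of no earlier exponential lower bound for uncertainty sets that holds in the best case.

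We also determine how large the unavoidable growth can be. Among all single-output plants, including those with vector process noise and unobservable modes, the supremum of the growth factor per measurement is exactly $1/\theta$. This is the factor by which the disturbances were overestimated. The upper bound adapts Swan's volume argument for slices of a cube [14], together with a count of sign patterns of the kind used in average-case analysis of the simplex method [4].

The lower bounds use the folding mechanism of [1, 2, 9], written in terms of alignment conditions as in [5]. The new ingredient is to work with a family of planar projections. Whatever the measurement, none of them loses any of the edges being counted. Each triples those edges when the measurement falls in a narrow range, and the ranges cover all possibilities. Some projection must therefore triple its edges at a positive fraction of the times.

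## 2. Problem formulation

Consider the time-invariant system
$$
\mathbf x_k=A\mathbf x_{k-1}+Bv_k,\qquad z_k=C\mathbf x_{k-1}+D_1v_k+w_k,\qquad \mathbf x_0=\mathbf 0,\tag{2.1}
$$
with $\mathbf x_k\in\mathbb R^m$, $v_k\in\mathbb R^r$ and $z_k,w_k\in\mathbb R$. The plant is called *scalar* if $r=1$. The estimator is told that $\|v_j\|_\infty\le1$ and $|w_j|\le1$ for all $j$. The uncertainty set $S_k=S_k(z_{1:k})$ consists of the states $\mathbf x_k$ reached by disturbances that obey these bounds and produce the record $z_{1:k}=(z_1,\dots,z_k)$.

### 2.1. Notation and preliminaries

Signals vanish at times $j\le0$, and $\operatorname{sgn}0=0$. The number of vertices of a polytope $S$ is denoted $V(S)$. Passing to a face or to a linear image cannot increase it. A polytope of positive dimension in $\mathbb R^m$ has at least $V(S)^{1/m}$ facets, so for a fixed plant exponential growth of the vertices implies exponential growth of the facets.

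Let $Z_k\subset\mathbb R^k$ be the set of records permitted by the bounds. By linearity, $\theta Z_k$ is the set of records produced by disturbances with $\|v_j\|_\infty\le\theta$ and $|w_j|\le\theta$.

**Definition 2.1.** For $0<\theta\le1$, the *best-case complexity* of the plant at time $k$ is
$$V_k(\theta):=\min\{V(S_k(z_{1:k})):z_{1:k}\in\theta Z_k\}.$$

The set $S_k$ is always computed with the bound $1$. The number $\theta$ restricts only the data.

### 2.2. Transfer function description

A scalar plant will be specified by $P(\lambda)=\hat{\mathbf n}(\lambda)/\hat{\mathbf d}(\lambda)$, where $\lambda$ is the unit delay, the two polynomials are coprime, and $\hat{\mathbf d}(0)=1$. Its order $m$ is the larger of their degrees. It is stable if all roots of $\hat{\mathbf d}$ satisfy $|\lambda|>1$. As in [5], we use the minimal realization
$$
\mathbf d*\zeta=v,\qquad z=\mathbf n*\zeta+w,\qquad \mathbf x_k=\zeta_{k-m+1:k},
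$$
where $*$ is convolution. In [5] it is assumed in addition that $\deg\hat{\mathbf d}=m$; stability is not assumed there.

**Proposition 2.2.** *(i) If $\hat{\mathbf f}$ is a polynomial of degree less than $m$, the response of $\hat{\mathbf f}/\hat{\mathbf d}$ to $v$ at time $k$ is a linear function of $\mathbf x_k$.*

*(ii) If $P(0)\ne0$, then $P$ and $1/P$ have the same best-case complexity.*

*Proof.* The response in (i) is $(\mathbf f*\zeta)_k$. For (ii), let $(\bar v,\bar w)$ generate the record. Then $S_k$ is a translate of the set of vectors $e_{k-m+1:k}$ for which
$$|(\mathbf d*e)_j+\bar v_j|\le1,\qquad |(\mathbf n*e)_j-\bar w_j|\le1\qquad(1\le j\le k).$$
These conditions are unchanged if $\mathbf n$ and $\mathbf d$ are exchanged and $(\bar v,\bar w)$ is replaced by $(-\bar w,-\bar v)$. Normalizing the new denominator only rescales $e$. ∎

## 3. Statement of the bounds

The first Theorem is proved in Section 5.

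**Theorem 3.1.** *Let $0<\theta<1$ and $N=\lceil6/(1-\theta)\rceil$. There is a stable scalar plant $P$, with rational coefficients and of order less than $15N^2$, whose minimal realization satisfies*
$$V_k(\theta)\ge3^{\,k/(10N^3)-1}\qquad\text{for all }k\ge1.$$
*The plant $1/P$ satisfies the same bound. It is causal and its denominator has full degree, so it belongs to the class treated in [5].*

The next Theorem, proved in the Appendix, limits all results of this kind. In particular, the condition $\theta<1$ cannot be dropped.

**Theorem 3.2.** *For every plant (2.1), every $0<\theta\le1$ and every $k\ge1$,*
$$V_k(\theta)\le(rk+1)^m\,\theta^{-k}.$$

The base of this exponential cannot be lowered, as is shown in Section 6.

**Theorem 3.3.** *Let $0<\theta<1$ and $1<\gamma<1/\theta$. There is a stable plant (2.1), with vector process noise and not required to be observable, such that $V_k(\theta)\ge\gamma^k$ for all sufficiently large $k$. Consequently*
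$$\sup\ \liminf_{k\to\infty}V_k(\theta)^{1/k}=\frac1\theta,$$
*where the supremum is over all plants (2.1), with $m$ and $r$ unrestricted.*

## 4. Propagating edges in a planar system

Both lower bounds rest on one auxiliary system. Its fixed data are weights $g_i>0$ and signs $\sigma_i=\pm1$ for $0\le i\le r$, with $g_0=\sigma_0=1$, and a number $0<\nu<1$. For each step $b\ge1$ there are also a number $\kappa_b>0$ and real *positions* $a_{b,i}$, with $a_{b,0}=0$.

The input is $u_b\in[-1,1]^{r+1}$, and its component $u_{b,0}$ will be the measurement noise. Starting from $\xi_0=\eta_0=0$, put
$$\xi_b=\nu\xi_{b-1}+\sum_{i=0}^r(\sigma_i-1)g_iu_{b,i},\tag{4.1}$$
$$z_b=\sum_{i=0}^rg_iu_{b,i}-\nu\xi_{b-1},\tag{4.2}$$
$$\eta_b=\kappa_b\nu\eta_{b-1}-\sum_{i=0}^r\sigma_ig_ia_{b,i}u_{b,i}.\tag{4.3}$$
Component $i$ is called positive or negative according to the sign $\sigma_i$. By (4.1),
$$|\nu\xi_b|\le\omega:=\frac{2\nu}{1-\nu}\sum_{\sigma_i=-1}g_i.$$

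For a given record, let $T_b$ be the polygon of possible pairs $(\xi_b,\eta_b)$. At the first step only, we allow some positive components other than $u_{1,0}$ to be held at zero. The positions do not occur in (4.1) or (4.2), so they may be chosen after the record is known.

Call $p\in\mathbb R$ a *break* of $T_b$ if $\eta+p\xi$ attains its maximum over $T_b$ at more than one point. The maximizers then form an edge on which $\xi$ is not constant. Thus $V(T_b)$ is at least the number of breaks.

Given $p$ and a step $b$, define the *thresholds* $q_i(p):=a_{b,i}+\sigma_i\kappa_bp$. Substitution of (4.1)–(4.3) shows that, for all $p$ and $q$,
$$
\eta_b+q\xi_b=\kappa_b\nu(\eta_{b-1}+p\xi_{b-1})+\sum_i\sigma_ig_i\bigl(q-q_i(p)\bigr)u_{b,i}+(\kappa_bp-q)z_b.\tag{4.4}
$$

**Definition 4.1.** A vector $u\in[-1,1]^{r+1}$ is *aligned* with $(p,q)$ if $u_i=\sigma_i\operatorname{sgn}(q-q_i(p))$ whenever $q\ne q_i(p)$.

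For $b\ge2$, a break $q$ of $T_b$ is a *successor* to a break $p$ of $T_{b-1}$ if (4.2) is satisfied by some maximizer of $\eta+p\xi$ over $T_{b-1}$ and some aligned input having a component in $(-1,1)$.

A transition of the kind in this Definition maximizes each term on the right of (4.4) separately. It therefore maximizes $\eta_b+q\xi_b$.

**Proposition 4.2.** *Different breaks of $T_{b-1}$ have no common successor.*

*Proof.* Let $q$ be a successor to both $p$ and $p'$. In (4.4), written with $p'$, the terms can be maximized simultaneously. Hence every transition maximizing $\eta_b+q\xi_b$ has its input aligned with $(p',q)$. This applies to the transition that makes $q$ a successor to $p$. That transition has $|u_i|<1$ for some $i$, so $q_i(p)=q=q_i(p')$, and $p=p'$. ∎

Successors can be read off from the step function
$$W_p(q):=\sum_i\sigma_ig_i\operatorname{sgn}\bigl(q-q_i(p)\bigr).$$

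**Proposition 4.3.** *Let $p$ be a break of $T_{b-1}$, and let $q'<q''$. Suppose $W_p(q')-z_b$ and $W_p(q'')-z_b$ have opposite signs and absolute values greater than $\omega$. Then some threshold in $[q',q'']$ is a successor to $p$.*

*Proof.* Let $u(q)$ have components $\sigma_i\operatorname{sgn}(q-q_i(p))$. Join $u(q')$ to $u(q'')$ by a polygonal path that changes one component at a time, in order of increasing threshold, with ties broken arbitrarily. Only components with thresholds in $[q',q'']$ change. While component $i$ is changing, the vector is aligned with $(p,q_i(p))$. Along the path, $\sum_j g_ju_j$ passes continuously from $W_p(q')$ to $W_p(q'')$.

Choose $(\xi,\eta)$ in the relative interior of the edge belonging to $p$, so that $z_b+\nu\xi$ differs from the finitely many values of this sum at the corners of the path. This is possible because $\xi$ varies along the edge. Since $|\nu\xi|\le\omega$, the sum equals $z_b+\nu\xi$ in the interior of some segment of the path. Let $i$ be the component changing there. Then (4.2) holds, $|u_i|<1$, and the transition maximizes $\eta_b+q_i(p)\xi_b$.

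Now move along the edge, changing $\xi$ by a small amount $t$, and change $u_i$ by $\nu t/g_i$. The transition remains feasible and maximizing, while $\xi_b$ changes by $\sigma_i\nu t$. So $q_i(p)$ is a break of $T_b$. ∎

It remains to supply a first break.

**Proposition 4.4.** *Suppose that at step $1$ equation (4.2) has an admissible solution in which $u_{1,0}$ and some negative component lie in $(-1,1)$. Then $T_1$ has a break of the form $(a_{1,i}+a_{1,j})/2$.*

*Proof.* Varying these two components shows that $\xi$ is not constant on $T_1$. Hence $T_1$ has a break $p$.

The admissible inputs form a hyperplane section of a cube. The face of this section that maximizes $\eta_1+p\xi_1$ has an edge on which $\xi_1$ varies. All weights are non-zero, so this edge has direction $\mathbf e_i/g_i-\mathbf e_j/g_j$ for two coordinate vectors $\mathbf e_i,\mathbf e_j$. In that direction $\xi_1$ changes by $\sigma_i-\sigma_j\ne0$, and $\eta_1$ changes by $-\sigma_ia_{1,i}+\sigma_ja_{1,j}$. Constancy of $\eta_1+p\xi_1$ gives the stated value of $p$. ∎

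## 5. A scalar plant with no favourable record

The planar system has many inputs, whereas a scalar plant has one. We feed the inputs in at different times, with delays arranged so that their effects add up only once per period. At all other times their effect fits within the margin $1-\theta$.

### 5.1. The plant

Let $N=\lceil6/(1-\theta)\rceil$, so that $N\ge7$. Choose a prime $\pi$ with $N<\pi\le2N$, and put $L=\pi^2+\pi+1$. Then
$$L\le5N^2,\qquad L(2N+1)\le10N^3.\tag{5.1}$$
Singer's theorem [13] provides $\pi+1$ residues modulo $L$ such that each non-zero residue is the difference of exactly one ordered pair of them. Translate this set to contain $0$, and select from it distinct $\tau_1,\dots,\tau_{N+2}\in\{0,\dots,L-1\}$ with $\tau_{N+1}=0$.

With $\nu=1/8$ and $\mu=1/64$, define
$$P(\lambda)=\sum_{i=1}^{N+2}\lambda^{\tau_i}P_i(\lambda^L),\tag{5.2}$$
where
$$
P_1=\dots=P_N=\frac1N,\qquad P_{N+1}(\lambda)=\frac2N\,\frac{1+\nu\lambda}{1-\nu\lambda},\qquad P_{N+2}(\lambda)=\frac1N\,\frac1{1-\mu\lambda}.
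$$
The impulse responses of these three kinds of term have $l_1$ norms $1/N$, $18/(7N)$ and $64/(63N)$. Each norm is less than $3/N$, and the norm of $P$ is less than $1+4/N$.

Take $\hat{\mathbf d}=(1-\nu\lambda^L)(1-\mu\lambda^L)$. Each root of $\hat{\mathbf d}$ is simple, lies outside the closed unit disc, and is a pole of exactly one term of (5.2). Thus $P$ is stable, and $\hat{\mathbf n}=P\hat{\mathbf d}$ is coprime to $\hat{\mathbf d}$. The order is
$$m=\deg\hat{\mathbf n}=2L+\max_{i\le N}\tau_i<15N^2.$$
Also $P(0)=2/N$. So $1/P$ is causal and has a denominator of degree $m$.

### 5.2. Reduction to the planar system

Fix $k$ and a record generated by disturbances $\bar v,\bar w$ bounded by $\theta$. Put $\ell=\lceil k/L\rceil$ and $t_b=k-(\ell-b)L$ for $1\le b\le\ell$, so that $1\le t_1\le L$. For any candidate disturbances $v,w$, write
$$u_{b,0}=w_{t_b},\qquad u_{b,i}=v_{t_b-\tau_i}\quad(1\le i\le N+2).$$
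The times $t_b-\tau_i$ are distinct, and we call them *marked*. Some may be non-positive when $b=1$, and the corresponding components are then zero. This never happens for $i=N+1$.

We restrict attention to inputs for which $u_{b,N+2}=1$ whenever the corresponding time is positive. The last term of (5.2) then contributes a known amount to $z_{t_b}$, of size less than $2/N$. Let $z_b'$ be $z_{t_b}$ minus this amount. Since $\theta\le1-6/N$,
$$|z_b'|\le\theta(2+4/N)+2/N\le2-6/N.\tag{5.3}$$

The measurement equations at the times $t_b$ are now (4.1) and (4.2), with record $z'$ and $r=N+1$. Components $1,\dots,N$ are positive, of weight $1/N$. Component $N+1$ is negative, of weight $2/N$. In particular $\omega=4/(7N)$. Set $\kappa_b=1/8$, so that $\kappa_b\nu=\mu$.

**Proposition 5.1.** *For any positions that do not depend on $b$, the polygon $T_\ell$ is a linear image of a face of $S_k$.*

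*Proof.* The sums $\sum_b\mu^{\ell-b}u_{b,i}$, for $i\ge1$, and $\sum_b\nu^{\ell-b}u_{b,N+1}$ are the responses at time $k$ of $\lambda^{\tau_i}/(1-\mu\lambda^L)$ and $1/(1-\nu\lambda^L)$. By Proposition 2.2(i) they are linear functions of $\mathbf x_k$. Hence so are $\xi_\ell$, $\eta_\ell$ and
$$\chi:=\sum_b\mu^{\ell-b}u_{b,N+2}.$$
Our restriction on the inputs says exactly that $\chi$ attains the upper bound implied by $|v_j|\le1$. It therefore defines a face $\Phi$ of $S_k$, and $(\xi_\ell,\eta_\ell)$ maps $\Phi$ into $T_\ell$.

Conversely, take an admissible input sequence of the planar system. Together with the restriction, it defines $v$ at the marked times. Put $v=\bar v$ at all other times. The measurement constraints at the times $t_b$ hold by construction.

Consider a time $t\le k$ with $t\not\equiv k\pmod L$. Term $j$ of (5.2) can respond to $v-\bar v$ at time $t$ only if $t-k\equiv\tau_j-\tau_i\pmod L$ for some $i$. At most one $j$ has this property. The output at time $t$ therefore differs from the true output by at most $2\cdot3/N\le1-\theta$, and the measurement noise needed to explain $z_t$ has size at most $1$. So $v$ is consistent with the entire record, and $\Phi$ maps onto $T_\ell$. ∎

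### 5.3. Counting breaks

**Proof of Theorem 3.1.** We define $2N+1$ choices of positions, indexed by $j=0,\dots,2N$. Put $a=-1$ if $j\le N$, and $a=1$ otherwise. Give the negative component position $a$.

The positive components, including component $0$, have total weight $2$. Split them into a group of weight $j/N$, at position $a-1$, and a group of weight $2-j/N$, at position $a+1$. The group at position $0$ has weight at least $1$, so component $0$ can be placed in it, as required.

If $|p|\le3$, each threshold is within $3/8$ of the corresponding position, and so lies in $[-3,3]$. With $c_j=2j/N-2$, the function $W_p$ takes the following values.

| $q$ | $a-\frac32$ | $a-\frac12$ | $a+\frac12$ | $a+\frac32$ |
|---|---|---|---|---|
| $W_p(q)$ | $-2+\frac2N$ | $c_j+\frac2N$ | $c_j-\frac2N$ | $2-\frac2N$ |

By (5.3), Proposition 4.3 applies to the first and last of these points. Thus every break in $[-3,3]$ has a successor in $[-3,3]$, whatever the value of $z_b'$.

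If $|z_b'-c_j|\le1/N$, then, because $\omega<1/N$, the Proposition applies to each of the three consecutive pairs of points. None of the four points is a threshold, so the three successors are distinct. By Proposition 4.2, the number of breaks in $[-3,3]$ never decreases, and it is at least tripled at every step with $|z_b'-c_j|\le1/N$.

To start the count, use the true disturbances at step $1$, with the restriction on $u_{1,N+2}$ imposed. This changes the required $u_{1,0}$ by at most $2/N<1-\theta$. Proposition 4.4 then gives a break of $T_1$ in $[-2,2]$.

Each of $z_2',\dots,z_\ell'$ is within $1/N$ of some $c_j$. Hence one value of $j$ serves at least $(\ell-1)/(2N+1)$ of these steps. For this $j$, Proposition 5.1 and (5.1) give
$$V(S_k)\ge V(T_\ell)\ge3^{(\ell-1)/(2N+1)}\ge3^{\,k/(10N^3)-1}.$$
The record was arbitrary. The bound for $1/P$ follows from Proposition 2.2(ii). ∎

## 6. Approaching the growth factor $1/\theta$

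In Section 5 all the breaks being counted triple at the same steps. The resulting growth factor is a geometric mean of ones and threes. To approach $1/\theta$ we need an arithmetic mean. We obtain it by choosing the positions at random, on successively finer scales, so that different breaks branch independently.

Given $1<\gamma<1/\theta$, choose a rational $\beta\in(0,1)$ and $\epsilon\in(0,1/2)$ such that
$$\gamma<\Lambda:=1+\frac{2(1-2\epsilon)\beta}{1-\beta}<\frac{1+\beta}{1-\beta}<\frac1\theta.$$
Put
$$\kappa=\frac{1-\beta-\theta(1+\beta)}{10}\in\Bigl(0,\frac1{10}\Bigr),\qquad J=[4\kappa,\,1-\beta-4\kappa].$$
Fix an integer $K\ge2/(\kappa\epsilon\beta)$, and let $\Delta_t=\beta K^{-t}$.

### 6.1. A branching process

There are $R$ stages, where $R$ will be chosen shortly. For stage $t$, divide $[0,1-\beta)$ into $K^t$ equal half-open cells, numbered from $0$. Choose $h_{t,j}$ uniformly in cell $j$, independently for all $t$ and $j$. Put
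$$\alpha_{t,j}=h_{t,j}+j\Delta_t\in[0,1].$$

For a point $p\in[0,1]$ and a *level* $s\in J$, define the window
$$I=\bigl(s+2\kappa p+\epsilon\Delta_t,\ s+2\kappa p+(1-\epsilon)\Delta_t\bigr).$$
Since $K^{-t}\le\kappa$, it lies between the first and last of the points $h_{t,j}$. The *offspring* of $p$ at stage $t$ and level $s$ are

- (a) the points $s+\kappa p+j\Delta_t$ for which $[h_{t,j-1},h_{t,j}]$ meets $I$;
- (b) the points $\alpha_{t,j}-\kappa p$ for which $h_{t,j}\in I$.

If $I$ contains $G$ of the points $h_{t,j}$, there are $2G+1$ offspring. Each has the form
$$q=s+\kappa p+(j+\phi)\Delta_t,\tag{6.1}$$
with $\phi=0$ in case (a), and $\epsilon<\phi<1-\epsilon$ in case (b). In particular,
$$4\kappa\le q-\kappa p\le1-4\kappa,\tag{6.2}$$
so $q\in[0,1]$.

Given one level for each stage, let generation $0$ be $\{0\}$, and let generation $t$ consist of the offspring of generation $t-1$. Denote its size by $Y_t$.

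**Proposition 6.1.** *Offspring of different members of a generation are distinct, and the members of generation $t$ are at least $\epsilon\Delta_t$ apart. There is a constant $C_0$, independent of $R$, such that for any fixed levels in $J$,*
$$\mathbb E\log Y_R\ge R\log\Lambda-C_0.$$

*Proof.* The separation is proved by induction. For offspring of one point it follows from (6.1). Let $p<p'$ belong to generation $t-1$. Then
$$\kappa(p'-p)\ge\kappa\epsilon\Delta_{t-1}\ge2K^{-t}.$$
Their windows $I,I'$ are therefore more than $3K^{-t}$ apart, and no cell meets both. Let $q,q'$ be offspring of $p,p'$, with indices $j,j'$. We have $h_{t,j-1}<\sup I<\inf I'<h_{t,j'}$, so $j\le j'$. By (6.1),
$$q'-q\ge2K^{-t}-\Delta_t\ge\epsilon\Delta_t.$$

Now condition on the stages before $t$. The offspring counts are independent, because they depend on disjoint sets of cells. Each has mean
$$1+\frac{2|I|K^t}{1-\beta}=\Lambda,$$
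and lies in $[1,Q]$, where $Q=5+2\beta/(1-\beta)$. Thus $X_t=Y_t/Y_{t-1}$ lies in $[1,Q]$, with conditional mean $\Lambda$ and conditional variance at most $Q^2/Y_{t-1}$.

For $1\le x\le Q$ we have
$$\frac1x\le1-\frac{x-1}{Q},\qquad \log x\ge\log\Lambda+\frac{x-\Lambda}{\Lambda}-\frac{(x-\Lambda)^2}{2}.$$
The first inequality gives $\mathbb E(1/Y_t)\le(1-(\Lambda-1)/Q)^t$. The second gives
$$\mathbb E\log X_t\ge\log\Lambda-\tfrac12Q^2\,\mathbb E(1/Y_{t-1}).$$
Summing over $t$ proves the claim with $C_0=Q^3/(2(\Lambda-1))$. ∎

Fix $\gamma_1\in(\gamma,\Lambda)$, and choose $R$ so that $R\log\Lambda-C_0\ge R\log\gamma_1$.

### 6.2. Realization by a time-invariant plant

Put $\rho=\epsilon\Delta_R/3$, so that $\rho<\kappa$. In this Section $N$ denotes an integer greater than $4/\rho$ for which $N\Delta_R$ is an integer. Take a planar system with $N$ positive components, numbered $0,\dots,N-1$, and $\beta N$ negative components. All weights are $1$. Let $\nu=1/(4N)$, so that $\omega\le1$.

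Assign to step $b$ the stage $t\in\{1,\dots,R\}$ with $t\equiv b-1\pmod R$. At a step of stage $t$:

- positive component $i$ has position $i/N$;
- each $\alpha_{t,j}$ is the position of $N\Delta_t$ negative components;
- $\kappa_b=\kappa\rho/2$ if $t=1$, and $\kappa_b=\kappa$ otherwise.

The plant has $w_k=u_{k,0}$, with the remaining components of $u_k$ forming $v_k$. Its measurement is (4.2). Its state consists of $\xi_k$ and the vectors $\mathbf f_k,\dots,\mathbf f_{k-R+1}$, where
$$\mathbf f_k=\mu\mathbf f_{k-R}+v_k,\qquad \mu=(\kappa\nu)^R\rho/2.$$
This plant is stable and time-invariant, and it does not depend on the random points $h_{t,j}$.

The coefficients in (4.3) have period $R$, and the product of the factors $\kappa_b\nu$ over a period is $\mu$. Also $w$ does not enter (4.3), because $a_{b,0}=0$. Hence $\eta_k$ is a linear function of $\mathbf f_k,\dots,\mathbf f_{k-R+1}$. For every outcome of the random choices, $T_k$ is therefore a linear image of the same set $S_k$.

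Fix a record in $\theta Z_k$, and put
$$s_b=\frac{z_b}{2N}+\frac{1-\beta}2.$$
Since $|z_b|\le\theta(1+\beta)N+1$, the definition of $\kappa$ gives $s_b\in J$.

**Proposition 6.2.** *Let step $b\ge2$ have stage $t$. Let $p\in[0,1]$, and let $\tilde p$ be a break of $T_{b-1}$ with $|\kappa_b\tilde p-\kappa p|\le\kappa\rho$. Then $\tilde p$ has a successor within $\rho$ of each offspring $q$ of $p$ at stage $t$ and level $s_b$.*

*Proof.* Put $e=\kappa_b\tilde p$ and $F(x)=W_{\tilde p}(x)/(2N)+(1-\beta)/2$. Counting the thresholds on either side of $x$ gives
$$
|F(x)-(x-e-j\Delta_t)|\le\frac1N\quad\text{if }\ 0\le x-e\le1\ \text{ and }\ \alpha_{t,j-1}<x+e<\alpha_{t,j}.\tag{6.3}
$$
We have $|e-\kappa p|<\rho/4$, $1/N<\rho/4$ and $\epsilon\Delta_t\ge3\rho$. By (6.2), the first condition in (6.3) holds at $x=q\pm\rho$.

In case (a), the fact that $[h_{t,j-1},h_{t,j}]$ meets the window gives
$$\alpha_{t,j-1}+\epsilon\Delta_t<q+\kappa p<\alpha_{t,j}-\epsilon\Delta_t.$$
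So (6.3) applies with index $j$ at both points. With (6.1) it yields
$$F(q-\rho)<s_b-\rho/2,\qquad F(q+\rho)>s_b+\rho/2.$$

In case (b), $q+\kappa p=\alpha_{t,j}$, and the neighbouring positions $\alpha_{t,j\pm1}$ are at least $\Delta_t$ away. So (6.3) applies with index $j$ at $q-\rho$, and with index $j+1$ at $q+\rho$. It yields
$$F(q-\rho)-s_b>\phi\Delta_t-\tfrac32\rho>\rho,\qquad F(q+\rho)-s_b<(\phi-1)\Delta_t+\tfrac32\rho<-\rho.$$

In both cases, the values of $W_{\tilde p}-z_b=2N(F-s_b)$ at $q\pm\rho$ have opposite signs and absolute values greater than $N\rho>\omega$. Proposition 4.3 completes the proof. ∎

**Proof of Theorem 3.3.** Proposition 4.4, applied to the true disturbances, gives a break of $T_1$ in $[0,1]$. Divide steps $2,\dots,k$ into rounds of $R$ steps, the last of which may be incomplete.

Let $\tilde p\in[-2,2]$ be a break present just before a round. The small value of $\kappa_b$ at stage $1$ allows Proposition 6.2 to be applied with $p=0$. At later stages its hypothesis is that the break is within $\rho$ of $p$. By induction, after $t$ steps $\tilde p$ has a descendant within $\rho$ of each member of generation $t$, formed with the levels $s_b$ of that round. These descendants lie in $[-2,2]$. They are distinct, because members of a generation are at least $3\rho$ apart. Descendants of different breaks are distinct by Proposition 4.2.

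The number of breaks of $T_k$ is thus at least the product of the values of $Y_R$ over the $\lfloor(k-1)/R\rfloor$ complete rounds. The levels are fixed by the record, so Proposition 6.1 applies to each round. By linearity of expectation, the logarithm of the product has mean at least
$$R\lfloor(k-1)/R\rfloor\log\gamma_1\ge(k-R)\log\gamma_1.$$
No independence between rounds is needed. Some outcome is at least as large as the mean, and for that outcome $V(S_k)\ge V(T_k)\ge\gamma_1^{\,k-R}$.

This holds for every record in $\theta Z_k$, and $\gamma_1>\gamma$. The formula for the supremum now follows from Theorem 3.2. ∎

## 7. Consequences and discussion

For the plants of Theorem 3.1, any extension of the procedure in [5] that lists all vertices, or all facets, needs exponential time on every record generated by disturbances bounded by $\theta$. This remains true however the missing precursors are located. The propagation of individual boundary points is unaffected, and so is the implicit description of $S_k$ by a linear program with $O(k)$ variables.

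Two questions remain for scalar plants. Theorems 3.1 and 3.2 place the supremum of $\liminf_k k^{-1}\log V_k(\theta)$ over these plants between $c(1-\theta)^3$, for an absolute constant $c>0$, and $\log(1/\theta)$. We have not closed this gap. We also do not know whether scalar plants of one fixed order can give exponential best-case growth for values of $\theta$ arbitrarily close to one.

## Appendix

**Proof of Theorem 3.2.** Collect the disturbances up to time $k$ in a vector $u\in[-1,1]^{(r+1)k}$. Write $z=z_{1:k}=Hu$ and $\mathbf x_k=Gu$. The matrix $H$ has rank $k$, because the columns belonging to $w$ form an identity matrix. Call a set $E$ of $k$ column indices a *basis* if $H_E$ is invertible. The volume formula for zonotopes [12] states that
$$\operatorname{vol}Z_k=2^k\sum_E|\det H_E|.\tag{A.1}$$
For a basis $E$ and a vector $\sigma$ of signs indexed by its complement, let
$$\Pi(E,\sigma)=H_E[-1,1]^k+H_{E^c}\sigma.$$
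This parallelepiped has volume $2^k|\det H_E|$.

For an objective vector $c$ and an index $i\notin E$, the reduced cost is $c_i-c_E^TH_E^{-1}H_i$. Fix $c^0$ whose reduced costs are non-zero for every basis, and consider the objectives $c=c^0+G^T\mathbf x^*$ with $\mathbf x^*\in\mathbb R^m$. For each $E$, the $rk$ reduced costs are affine functions of $\mathbf x^*$, none identically zero. Let $\Sigma_E$ be the set of strict sign patterns that they take. An arrangement of $rk$ hyperplanes in $\mathbb R^m$ has at most $\sum_{j\le m}\binom{rk}{j}$ regions, so
$$|\Sigma_E|\le(rk+1)^m.\tag{A.2}$$

Take $z\in Z_k$ lying on the boundary of no $\Pi(E,\sigma)$; this excludes a null set. Let
$$U=\{u\in[-1,1]^{(r+1)k}:Hu=z\},$$
so that $S_k=GU$. At a vertex of $U$, the columns with $|u_i|<1$ are linearly independent. They form a basis, for otherwise extending them to one would place $z$ on the boundary of some $\Pi(E,\sigma)$.

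Let $\mathbf x$ be a vertex of $S_k$, and take a direction for which $\mathbf x$ is the unique maximizer. For all $\mathbf x^*$ near a sufficiently large multiple of this direction, every vertex $u$ of $U$ maximizing $\langle c^0+G^T\mathbf x^*,u\rangle$ satisfies $Gu=\mathbf x$. Choose such an $\mathbf x^*$ at which no reduced cost vanishes, and let $E$ be the basis of a maximizing vertex $u$.

The basic components are strictly within their bounds, so optimality forces each other component to equal the sign of its reduced cost. Thus $\sigma:=u_{E^c}$ belongs to $\Sigma_E$, and $z\in\Pi(E,\sigma)$. Given $z$, the pair $(E,\sigma)$ determines $u$, and hence $\mathbf x$. It follows that
$$V(S_k(z))\le\#\{(E,\sigma):\sigma\in\Sigma_E,\ z\in\Pi(E,\sigma)\}.$$
Integrating, and using (A.1) and (A.2), we obtain
$$V_k(\theta)\,\theta^k\operatorname{vol}Z_k\le\int_{\theta Z_k}V(S_k(z))\,dz\le(rk+1)^m\operatorname{vol}Z_k.$$
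Division by $\theta^k\operatorname{vol}Z_k>0$ gives the Theorem. ∎

## References

[1] N. Amenta and G. M. Ziegler, *Deformed products and maximal shadows of polytopes*, in Advances in Discrete and Computational Geometry, Contemp. Math. 223, AMS, 1999, pp. 57–90.

[2] B. Gärtner, C. Helbling, Y. Ota and T. Takahashi, *Large shadows from sparse inequalities*, arXiv:1308.2495, 2013.

[3] D. Goldfarb, *Worst case complexity of the shadow vertex simplex algorithm*, technical report, Columbia University, 1983.

[4] M. Haimovich, *The simplex algorithm is very good! On the expected number of pivot steps and related properties of random linear programs*, technical report, Columbia University, 1983.

[5] R. Hill, Y. Luo and U. Schwerdtfeger, *Exact recursive estimation of linear systems subject to bounded disturbances*, arXiv:1405.1506, 2014.

[6] R. Hill, Y. Luo and U. Schwerdtfeger, *Exact recursive updating of uncertainty sets*, arXiv:1612.04918, 2016.

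[7] S. Huiberts, Y. T. Lee and X. Zhang, *Upper and lower bounds on the smoothed complexity of the simplex method*, arXiv:2211.11860, 2022.

[8] J. A. Kelner and D. A. Spielman, *A randomized polynomial-time simplex algorithm for linear programming*, in Proc. 38th ACM Symposium on Theory of Computing, 2006, pp. 51–60.

[9] V. Klee and G. J. Minty, *How good is the simplex algorithm?*, in Inequalities III, Academic Press, 1972, pp. 159–175.

[10] K. G. Murty, *Computational complexity of parametric linear programming*, Math. Programming, 19 (1980), pp. 213–219.

[11] F. C. Schweppe, *Recursive state estimation: Unknown but bounded errors and system inputs*, IEEE Trans. Automat. Control, 13 (1968), pp. 22–28.

[12] G. C. Shephard, *Combinatorial properties of associated zonotopes*, Canad. J. Math., 26 (1974), pp. 302–321.

[13] J. Singer, *A theorem in finite projective geometry and some applications to number theory*, Trans. Amer. Math. Soc., 43 (1938), pp. 377–385.

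[14] H. Swan, *Expected number of vertices of a hypercube slice*, arXiv:1808.09482, 2018.

[15] H. S. Witsenhausen, *Sets of possible states of linear systems given perturbed observations*, IEEE Trans. Automat. Control, 13 (1968), pp. 556–558.
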